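# Supermodular Rank: A Short Proof via Quadratic Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the maximum rank theorem of Sonthalia, Seigal and Montúfar. The theorem states that, for $n\ge3$, the largest supermodular rank of a function on $\{0,1\}^n$ is $\lceil\log_2 n\rceil+1$, and that interior points of the submodular cone have rank $\lceil\log_2 n\rceil$. Both upper bounds come from adding and subtracting a sum of monomials $x_ix_j$. Both lower bounds come from counting binary words. The proof gives explicit decompositions and needs no description of Minkowski sums of cones. The same device also recovers the facets of these sums and the maximum elementary submodular rank.

## 1 Introduction

Submodular and supermodular inequalities underlie approximation guarantees for greedy algorithms [10] and descriptions of latent variable models [1]. They depend on how the two values of each variable are ordered. Sonthalia, Seigal and Montúfar [11] therefore ask how many supermodular summands a set function needs when each summand may use its own order. They call this number the *supermodular rank*, and their central theorem determines its maximum [11, Theorem 19].

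Their proof, the only earlier one we know, has three stages. First, a proposition on polyhedral cones and two auxiliary families of cones give the facets of every Minkowski sum of supermodular cones [11, Section 3.1]. Next, a recursive bisection of the variables gives the maximum rank. Finally, the rank of strictly submodular functions is deduced from that maximum, using two arguments by contradiction [11, Proposition 21].

We replace these stages by one identity and one count, whose ingredients have precedents. Every set function is a difference of submodular functions [9]. Iyer and Bilmes [5, Lemma 3.1] prove this by adding and subtracting a large strictly submodular function, and Byrnes [2] uses a cut function as the correction. Functions of two variables serve as perturbations in [11, Lemma 15]. Labelling by binary words is the classical method for covering a graph by bipartite graphs [4], which Zaslavsky [12] extended to signed graphs. It is also implicit in the bisection of [11]. Our observation is that a quadratic correction can be handed out to the summands one monomial at a time, so the facets never have to be found.

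**Main contributions**

- We prove both statements of [11, Theorem 19] from the definitions (Theorem 7). The only lemma is the standard local test for supermodularity, whose proof we include.
- We give short proofs of the facet theorem and the elementary rank theorem [11, Theorems 17 and 26] (Theorems 10 and 13). We also decide a conjecture from [11] about functions of maximum rank (Corollary 11).
- We show that the curvature parameter in the guarantee for r-Split [11, Theorem 44] needs a correction, and we prove the corrected statement (Section 4).

The proof of the main theorem ends in Section 3.1 and uses nothing after it. We do not revisit the volume bound or the ratio minimization results of [11].

## 2 Supermodular Cones

We identify a point of $\{0,1\}^n$ with its support in $[n]=\{1,\dots,n\}$. Inequalities between vectors are entrywise.

**Definition 1.** A *sign vector* $\tau\in\{\pm1\}^n$ orders the $i$th copy of $\{0,1\}$ by $0<1$ if $\tau_i=1$, and by $1<0$ if $\tau_i=-1$. Let $\wedge$ and $\vee$ be the meet and join of the product order. A function $f\colon\{0,1\}^n\to\mathbb R$ is *$\tau$-supermodular* if
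$$f(x)+f(y)\le f(x\wedge y)+f(x\vee y)\qquad\text{for all }x,y.$$
These functions form a convex cone $\mathcal L_\tau$. With $\mathbf 1=(1,\dots,1)$, the elements of $\mathcal L_{\mathbf 1}$ are *supermodular* and those of $-\mathcal L_{\mathbf 1}$ are *submodular*.

**Definition 2.** For $i\ne j$, let $A^{(ij)}f$ be the vector with entries
$$f(z\cup\{i,j\})-f(z\cup\{i\})-f(z\cup\{j\})+f(z),\qquad z\subseteq[n]\setminus\{i,j\}. \tag{1}$$

The following test is well known; see [7], [8, Sections 2 and 3.1] and [11, Lemma 10].

**Lemma 3.** *A function $f$ lies in $\mathcal L_\tau$ if and only if $\tau_i\tau_jA^{(ij)}f\ge0$ for all $i\ne j$.*

*Proof.* The substitution $x_k\mapsto1-x_k$ reverses the $k$th order. It negates $A^{(ij)}f$ if $k\in\{i,j\}$ and permutes its entries otherwise. Hence we may assume $\tau=\mathbf 1$.

For necessity, take $x=z\cup\{i\}$ and $y=z\cup\{j\}$. Conversely, the inequalities say that the gain $f(z\cup\{i\})-f(z)$ is nondecreasing in $z\subseteq[n]\setminus\{i\}$. Add the elements of $x\setminus y$, one at a time, to both $x\cap y$ and $y$. Summing the gains gives $f(x)-f(x\cap y)\le f(x\cup y)-f(y)$. $\square$

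**Example 4** (Quadratic monomials). The vector $A^{(ij)}(x_ix_j)$ has all entries equal to $1$. For every other pair $\{k,l\}$ we have $A^{(kl)}(x_ix_j)=0$, since the monomial omits $x_k$ or $x_l$. Thus adding $\lambda x_ix_j$ to $f$ raises each entry of $A^{(ij)}f$ by $\lambda$ and affects no other pair. Moreover, by Lemma 3,
$$-x_ix_j\in\mathcal L_\tau\qquad\text{whenever }\tau_i\ne\tau_j. \tag{2}$$
For a set $E$ of pairs, we write $q_E=\sum_{\{i,j\}\in E}x_ix_j$.

**Example 5** (Parity). For $f(x)=(-1)^{|x|}$, the entry (1) equals $4(-1)^{|z|}$. If $n\ge3$, then every $A^{(ij)}f$ has entries of both signs.

## 3 Supermodular Rank

We treat the maximum rank first, since it does not depend on the facet inequalities.

### 3.1 Maximum Supermodular Rank

**Definition 6** (Supermodular rank [11]). The *supermodular rank* of $f$ is the least $m$ such that $f\in\mathcal L_{\tau^{(1)}}+\dots+\mathcal L_{\tau^{(m)}}$ for some sign vectors $\tau^{(1)},\dots,\tau^{(m)}$.

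Choosing $m$ sign vectors is the same as giving each variable $i$ a *word* $w_i=(\tau^{(1)}_i,\dots,\tau^{(m)}_i)\in\{\pm1\}^m$.

**Theorem 7** (Maximum supermodular rank). *Let $n\ge3$ and $\ell=\lceil\log_2n\rceil$. The largest supermodular rank of a function $f\colon\{0,1\}^n\to\mathbb R$ is $\ell+1$. Every submodular function has rank at most $\ell$, with equality in the interior of $-\mathcal L_{\mathbf 1}$.*

*Proof. Upper bounds.* Give the variables distinct words of length $\ell$, and let $K=\mathcal L_{\tau^{(1)}}+\dots+\mathcal L_{\tau^{(\ell)}}$ be the resulting convex cone. Any two words differ in some letter, so $K$ contains every $-x_ix_j$ by (2). Let $\lambda$ bound the absolute values of the entries (1). For any set $E$ of pairs,
$$f=(f+\lambda q_E)+(-\lambda q_E),\qquad -\lambda q_E\in K. \tag{3}$$
By Example 4, the vector $A^{(ij)}(f+\lambda q_E)$ is nonnegative for $\{i,j\}\in E$ and equals $A^{(ij)}f$ otherwise. We apply Lemma 3 with two choices of $E$.

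- Let $E$ consist of all pairs. Then $f+\lambda q_E\in\mathcal L_{\mathbf 1}$, so $f$ has rank at most $\ell+1$.
- If $f$ is submodular, let $E$ consist of the pairs with $\tau_i^{(1)}=\tau^{(1)}_j$. The other pairs have $A^{(ij)}f\le0$, so $f+\lambda q_E\in\mathcal L_{\tau^{(1)}}\subseteq K$. Hence $f\in K$, and $f$ has rank at most $\ell$.

*Lower bounds.* Consider any decomposition of $f$ into $m$ summands, with words $w_1,\dots,w_n$. Adding the inequalities of Lemma 3 over the summands shows that, for $i\neq j$ and $\varepsilon=\pm1$,
$$w_i=\varepsilon w_j\quad\Longrightarrow\quad\varepsilon A^{(ij)}f\ge0. \tag{4}$$

- If $f$ is the parity function, then (4) and Example 5 force the words to be distinct even up to sign. Hence $n\le2^{m-1}$, that is, $m\ge\ell+1$.
- If $f$ is in the interior of $-\mathcal L_{\mathbf 1}$, then $f+\delta x_ix_j$ is submodular for small $\delta>0$, so $A^{(ij)}f<0$ for all pairs. By (4) the words are distinct. Hence $n\le2^m$, that is, $m\ge\ell$. $\square$

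**Example 8** (Four bits). Take $\tau^{(1)}=(1,1,-1,-1)$ and $\tau^{(2)}=(1,-1,1,-1)$. The proof writes any $f$ as
$$f=\Big[f+\lambda\sum_{i<j}x_ix_j\Big]+\Big[-\lambda(x_1+x_2)(x_3+x_4)\Big]+\Big[-\lambda(x_1x_2+x_3x_4)\Big].$$
The brackets lie in $\mathcal L_{\mathbf 1}$, $\mathcal L_{\tau^{(1)}}$ and $\mathcal L_{\tau^{(2)}}$, respectively. If $f$ is submodular, the first two add up to an element of $\mathcal L_{\tau^{(1)}}$.

**Remark 9.** One can always take $\lambda=4\max_x|f(x)|$. All summands but one are then fixed quadratic polynomials multiplied by this number.

### 3.2 Facet Inequalities of Minkowski Sums

Given sign vectors $\tau^{(1)},\dots,\tau^{(m)}$, put $\varepsilon_{ij}=\tau_i^{(1)}\tau_j^{(1)}$. Call a pair $\{i,j\}$ *common* if $\tau_i^{(k)}\tau_j^{(k)}=\varepsilon_{ij}$ for all $k$. This happens exactly when $w_i=\pm w_j$.

**Theorem 10** (Sums of supermodular cones). *We have*
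$$\mathcal L_{\tau^{(1)}}+\dots+\mathcal L_{\tau^{(m)}}=\{f:\varepsilon_{ij}A^{(ij)}f\ge0\text{ for all common pairs }\{i,j\}\},$$
*and each scalar inequality on the right defines a facet. Hence the facet inequalities of the sum are those shared by all $m$ summands.*

*Proof.* The inclusion from left to right is (4). For $f$ in the right side, take $\lambda$ as before and put
$$h=\lambda\sum_{\{i,j\}\text{ not common}}\varepsilon_{ij}x_ix_j .$$
By Lemma 3 and Example 4, we have $f+h\in\mathcal L_{\tau^{(1)}}$. For each term $-\lambda\varepsilon_{ij}x_ix_j$ of $-h$ there is a $k$ with $\tau^{(k)}_i\tau^{(k)}_j=-\varepsilon_{ij}$, and the term lies in $\mathcal L_{\tau^{(k)}}$. So $f=(f+h)-h$ lies in the sum.

For the facets, substitute as in Lemma 3 so that $\tau^{(1)}=\mathbf 1$. All entries (1) of $q=\sum_{i<j}x_ix_j$ equal $1$, so the cone has full dimension. Fix $i,j,z$, and raise the values of $q$ at $z\cup\{i\}$ and $z\cup\{j\}$ by $1$. An entry (1) becomes negative exactly when it subtracts both of these values, and only the entry indexed by $\{i,j\}$ and $z$ does so. Thus no listed inequality follows from the others, and each defines a facet. The case $m=1$ gives the facets of each summand, which proves the last claim. $\square$

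After [11, Proposition 21] it is conjectured that a function of maximum rank never satisfies $A^{(ij)}f>0$ or $A^{(ij)}f<0$.

**Corollary 11.** *For $n\ge3$, this conjecture holds if and only if $n-1$ is a power of two.*

*Proof.* With $\ell=\lceil\log_2n\rceil$ we have $n-1\ge2^{\ell-1}$, with equality exactly when $n-1$ is a power of two.

Suppose that equality holds and $\varepsilon A^{(ij)}f\ge0$ for some pair and some sign $\varepsilon$. Give the variables other than $j$ the $2^{\ell-1}$ words of length $\ell$ that begin with $1$, and set $w_j=\varepsilon w_i$. The only common pair is $\{i,j\}$, so $f$ has rank at most $\ell$ by Theorem 10.

Otherwise $n-1>2^{\ell-1}\geq 2$. The function $f=(-1)^{x_1+\dots+x_{n-1}}+x_1x_n$ satisfies $A^{(1n)}f>0$. In any decomposition into $m$ summands, its first $n-1$ words are distinct up to sign, by (4) and Example 5. Hence $2^{m-1}>2^{\ell-1}$, and $f$ has rank $\ell+1$. $\square$

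### 3.3 Elementary Submodular Rank

**Definition 12** (Elementary submodular rank [11]). Let $\sigma^{(b)}$ be the sign vector whose only negative entry is in position $b$. The *elementary submodular rank* of $f$ is the least value of $1+|B|$ over the sets $B\subseteq[n]$ with
$$-f\in\mathcal L_{\mathbf 1}+\sum_{b\in B}\mathcal L_{\sigma^{(b)}}. \tag{5}$$

Let $G_f$ be the graph on $[n]$ in which $\{i,j\}$ is an edge when $A^{(ij)}f$ has a positive entry.

**Theorem 13** (Maximum elementary submodular rank). *Condition (5) holds if and only if $B$ is a vertex cover of $G_f$. In particular, the largest elementary submodular rank is $n$, and every interior point of $\mathcal L_{\mathbf 1}$ attains it.*

*Proof.* The common pairs of the sign vectors in (5) are the pairs disjoint from $B$. By Theorem 10, condition (5) says that none of them is an edge of $G_f$. Any $n-1$ vertices form a vertex cover. If $f$ is in the interior of $\mathcal L_{\mathbf 1}$, then $G_f$ is complete, and no smaller cover exists. $\square$

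The graph of $q_E$ has edge set $E$. Since finding the size of a minimum vertex cover is NP-hard [6], so is computing the elementary submodular rank of a quadratic polynomial. This confirms an expectation stated in [11, Section 1].

## 4 Set Function Optimization

Let $f$ be nonnegative and monotone, and write $\Delta(e|S)=f(S\cup\{e\})-f(S)$. Two parameters enter the guarantees of [11].

- The *generalized curvature* is the least $\alpha\ge0$ with $\Delta(e|T)\ge(1-\alpha)\Delta(e|S)$ whenever $S\subseteq T$ and $e\notin T$. It equals $0$ exactly for supermodular $f$.
- The *submodularity ratio* is the largest $\gamma\le1$ with $\sum_{e\in S}\Delta(e|T)\ge\gamma\,(f(S\cup T)-f(T))$ for all disjoint $S,T$. It equals $1$ exactly for submodular $f$.

For $T\subseteq B$, the *piece* $f_{T,B}$ is the function $C\mapsto f(T\cup C)$ on subsets of $[n]\setminus B$. Let $\alpha(B)$ be the largest generalized curvature of these pieces as $T$ varies.

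The algorithm r-Split [11] maximizes $f$ over the independent sets of a matroid $\mathcal M$. It runs a subroutine on $f$. It also runs it on each piece with $|B|=r$ and $T\in\mathcal M$, under the matroid constraint $T\cup C\in\mathcal M$. It returns the best set found.

**Proposition 14** (Guarantees for r-Split). *Suppose that, on nonnegative monotone functions of at most $n$ variables, the subroutine costs $O(p(n))$ and has approximation ratio $R(\alpha,\gamma)$, nonincreasing in $\alpha$. Let $f$ have parameters $\alpha,\gamma$ and elementary submodular rank $r+1$, and let $B$ be any minimum vertex cover of $G_f$. Then r-Split costs $O(2^rn^rp(n))$ and has approximation ratio $\max\{R(\alpha,\gamma),R(\alpha(B),1)\}$.*

*Proof.* There are at most $1+2^r\binom nr$ runs, and the run on $f$ achieves $R(\alpha,\gamma)$. By Theorem 13, $|B|=r$. Since $A^{(ij)}f\le0$ for $i,j\notin B$, each piece $f_{T,B}$ is submodular by Lemma 3. If $S^*$ is optimal, then $S^*\setminus B$ is feasible for the piece with $T=S^*\cap B$. The run on this piece achieves $R(\alpha(B),1)$. $\square$

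This argument is the one in [11], and we claim no simplification of it. However, [11, Theorem 44] is stated with $\alpha_r=\min_{|B|\le r}\alpha(B)$ in place of $\alpha(B)$. That minimum need not be attained at a vertex cover, and the statement can then fail.

**Example 15.** Let the subroutine be Greedy, which repeatedly adds a feasible element of largest gain. Greedy maximizes every monotone modular function over a matroid [3]. So we may take $R(0,1)=1$ and $R=0$ elsewhere. Under the constraint $|x|\le4$, consider the monotone function
$$f=10x_1x_2+5x_3+4x_4+4x_5-2x_3(x_4+x_5)+x_6+x_7.$$
The only edge of $G_f$ is $\{1,2\}$, so $r=1$. Fixing $x_3$ leaves supermodular pieces, so $\alpha_1=0$. The ratio $R(\alpha_1,1)=1$ would therefore make 1-Split exact.

A run that forces in element $1$ or $2$ next adds the other, then $3$, then $4$ or $5$, and reaches the value $17$. In every other run, elements $1$ and $2$ have gain zero throughout, while an element of $\{3,\dots,7\}$ with positive gain is available at each step. Such a run reaches at most $f(\{3,\dots,7\})=11$. Thus 1-Split returns the value $17$, whereas $f(\{1,2,4,5\})=18$.

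## 5 Conclusion

We proved the maximum supermodular rank theorem from the identity (3) and the implication (4). Distributing monomials among the summands also gives the facets of Minkowski sums, and these identify the elementary rank as one plus a vertex cover number. The decompositions rely on cancellation between large quadratic terms. It is natural to ask how small the summands can be made without increasing their number.
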